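# Necessary and sufficient window sizes in the law of the iterated logarithm for the integrated squared deviation of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

Let $J_n$ be the centred integrated squared deviation from its mean of a kernel estimator of a density $f\in L_2(\mathbb R)$. We assume that the kernel has bounded variation and satisfies a mild tail condition, that the windows $h_n$ decrease to zero, and that $n^2h_n$ is non-decreasing up to a constant factor. For each $2\le p\le\infty$, we determine exactly which of these windows make the law of the iterated logarithm (LIL) of Giné and Mason true for all densities in $L_p$. The LIL fails for every density unless $n^{-2}\log\log n\ll h_n\ll1/\log\log n$, and in this range it holds for all bounded densities. For $p<\infty$ one more condition is needed. When it is violated, we construct a monotone density in $L_p$ for which the upper limit is infinite. In particular, square integrability suffices if $h_n\asymp n^{-\delta}$ with $0<\delta<2$, but not if merely $h_n=n^{-\delta+o(1)}$.

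Keywords: degenerate $U$-statistic; integrated squared deviation; kernel density estimator; law of the iterated logarithm

## 1. Introduction

Giné and Mason (2004) proved an LIL for the integrated squared deviation of a kernel density estimator. They assumed that $f\in L_p$ for some $p>2$, and that the windows are constant on blocks and of order $n^{-\delta}$ with $0<\delta<1/3$. They asked whether $p=2$ is enough. Lu (2012) obtained the analogous LIL for wavelet estimators of bounded densities, with the same windows. To our knowledge, the limits of validity of these results have not been determined. We determine them here for kernel estimators, and find that the answer for $p=2$ differs in kind from the answer for every $p>2$.

Let $X,X_1,X_2,\dots$ be independent with common density $f\in L_2(\mathbb R)$, and put

$$f_{n,K}(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big),\qquad J_n=\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2-\mathrm E\|f_{n,K}-\mathrm Ef_{n,K}\|_2^2 .$$

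We read $\log\log x$ as $1$ for $x<\mathrm e^{\mathrm e}$, and write $\ell_n=\log\log n$. With $g(u)=\int K(w+u)K(w)\,\mathrm dw$ and $\sigma^2=2\|f\|_2^2\|g\|_2^2$, set

$$\Lambda_\pm=\limsup_{n\to\infty}\ \pm\frac{n\sqrt{h_n}}{\sqrt{2\sigma^2\ell_n}}\,J_n. \tag{1.1}$$

We say that *the LIL holds* if $\Lambda_+=\Lambda_-=1$ almost surely.

The kernel will satisfy

$$\|K\|_{\mathrm v}<\infty,\qquad\|K\|_1<\infty,\qquad\int K=1, \tag{1.2}$$

where $\|\cdot\|_{\mathrm v}$ is the total variation, and

$$\int|x|\,|\mathrm dK|(x)<\infty. \tag{1.3}$$

Condition (1.3) follows from (1.2) if $K$ has compact support or is monotone near $\pm\infty$. It replaces the constancy of the windows on blocks. Of the windows we ask only that, for some $B<\infty$,

$$h_n\searrow0\qquad\text{and}\qquad m^2h_m\le Bn^2h_n\quad\text{for all }m\le n. \tag{1.4}$$

Under (1.2)–(1.4), we show that the LIL fails for *every* density in $L_2$ unless

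$$\frac{n^2h_n}{\log\log n}\to\infty\qquad\text{and}\qquad h_n\log\log n\to0, \tag{1.5}$$

and that (1.5) is sufficient for bounded densities. For $2<p<\infty$, the LIL holds for all densities in $L_p$ if and only if (1.5) holds and

$$h_n^{1-2/p}\log\log n=O(1). \tag{1.6}$$

For $p=2$, what matters is how long the window stays near one value. Let $n^*=\min\{m:h_m\le2h_n\}$. The LIL holds for all densities in $L_2$ if and only if (1.5) holds and

$$\log\log(n/n^*)=O\big(\sqrt{\log\log n}\big). \tag{1.7}$$

We also answer the question of Giné and Mason positively under their own hypotheses, without (1.3). The answer becomes negative if $h_n\asymp n^{-\delta}$ is relaxed to $h_n=n^{-\delta+o(1)}$.

The reason for (1.7) is as follows. A peak of $f$ with width $h$ and $L_2$ norm $\varepsilon$ adds a term of order $\varepsilon(Z^2-1)$, with $Z$ standard normal, to the standardized statistic. This term reaches $\sqrt{\ell_n}$ with probability about $\exp(-c\sqrt{\ell_n}/\varepsilon)$. While the window matches the peak, there are about $\log(n/n^*)$ nearly independent opportunities for this to happen.

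The other end of the range reflects the Poisson behaviour of close pairs of observations when $h_n\asymp n^{-2}$; see Silverman and Brown (1978) and Jammalamadaka and Janson (1986). Sakihara and Tsunoda (2026) prove LILs for counts of isolated clusters of uniform points, with radii that correspond, for pairs, to $1<\delta<2$. For canonical $U$-statistics with a fixed kernel, necessary and sufficient conditions for the bounded LIL are due to Giné *et al.* (2001).

Our proof of sufficiency uses the martingale representation of Hall (1984) and, as in Giné and Mason (2004), the inequality of Giné *et al.* (2000). For necessity we compare $J_n$ with a Gaussian chaos when the window is wide or lingers, and with a sum of independent variables when it is narrow.

Some further notation is needed. For an even bounded function $\varphi$, let $\bar\varphi_h(x)=\mathrm E\varphi((x-X)/h)$ and

$$H_h^\varphi(x,y)=\varphi\Big(\frac{x-y}h\Big)-\bar\varphi_h(x)-\bar\varphi_h(y)+\mathrm E\bar\varphi_h(X),\qquad U_n^\varphi(h)=\sum_{1\le i\ne j\le n}H_h^\varphi(X_i,X_j).$$

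We omit the superscript when $\varphi=g$. We also write

$$\sigma_\varphi^2=2\|f\|_2^2\|\varphi\|_2^2,\qquad\mu=n^2h,\qquad\ell=\ell_n,\qquad a(n,h)=\sqrt{2\mu\ell},\qquad a_n=a(n,h_n).$$

Positive constants $C,c$ may change from line to line, but do not depend on $n$ or $h$.

Section 2 contains the analytic estimates, Section 3 the reduction to $U_n(h_n)$, and Section 4 the deviation bounds. The main theorem is stated and proved in Section 5. Section 6 gives examples and treats kernels that do not satisfy (1.3).

## 2. Variance and concentration estimates

Let $\|\varphi\|_W=\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|\varphi|$. A translation at most doubles this norm. Call an even Borel function $\varphi$ *admissible* if $\|\varphi\|_W<\infty$ and $\|\varphi\|_2>0$.

**Lemma 2.1.** *Under (1.2), $g$ is admissible, continuous and positive definite. If (1.3) also holds, there is an admissible $\dot g$ such that*

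$$g(u/h)-g(u/h')=\int_h^{h'}\dot g(u/t)\,\frac{\mathrm dt}t,\qquad u\ne0,\quad0<h<h'. \tag{2.1}$$

**Proof.** We have $\|K\|_W\le\|K\|_1+\|K\|_{\mathrm v}$ and $\|g\|_W\le2\|K\|_W\|K\|_1$. The other properties of $g$ hold for the autocorrelation of any non-zero function in $L_2$.

The function $g$ is Lipschitz, with $g'(u)=\int K(w-u)\,\mathrm dK(w)$ almost everywhere. By (1.3), $wK(w)$ has bounded variation. Writing $u=w-(w-u)$ and integrating the second term by parts gives, for almost all $u$,

$$ug'(u)=\dot g(u):=g(u)+\int[K(w-u)+K(w+u)]\,w\,\mathrm dK(w).$$

This implies (2.1). The function $\dot g$ is even, and $\|\dot g\|_W<\infty$ by (1.3). It is not null, since $g$ is not constant. □

The peaks of $f$ will be measured by

$$q(h)=\sup_x\Pr\{x\le X\le x+h\},\qquad\varepsilon=\varepsilon(h)=q(h)/\sqrt h .$$

Note that $nq(h)=\varepsilon\sqrt\mu$. The variable $X_1-X_2$ has a bounded continuous density, equal to $\|f\|_2^2$ at zero. Hence, for every $\psi\in L_1$,

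$$h^{-1}\mathrm E\psi\big((X_1-X_2)/h\big)\to\|f\|_2^2\int\psi\qquad\text{as }h\to0. \tag{2.2}$$

**Lemma 2.2.** *Let $\varphi$ be admissible and $H=H_h^\varphi$. Then $\|\bar\varphi_h\|_\infty\le Cq(h)$ and*

$$\|H\|_\infty\le C,\qquad\sup_x\mathrm E|H(x,X)|\le Cq(h),\qquad\mathrm EH^2(X_1,X_2)\le Ch. \tag{2.3}$$

*Moreover, $s^2:=\mathrm EH^2(X_1,X_2)\sim\sigma_\varphi^2h/2$ as $h\to0$.*

**Proof.** Cutting the line into intervals of length $h$ gives $\mathrm E|\varphi((x-X)/h)|\le\|\varphi\|_Wq(h)$. This proves the bounds on $\bar\varphi_h$ and $\mathrm E|H(x,X)|$, and the bound on $\|H\|_\infty$ is clear. Next,

$$s^2=\mathrm E\varphi^2\big((X_1-X_2)/h\big)-2\mathrm E\bar\varphi_h^2(X)+(\mathrm E\bar\varphi_h(X))^2.$$

The last two terms are $O(hq(h))=o(h)$, and (2.2) applies to the first. □

By Schur's test, a symmetric kernel $H$ satisfying (2.3) defines an operator on $L_2(f\,\mathrm dx)$ with

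$$\|H\|_{\mathrm{op}}\le Cq(h). \tag{2.4}$$

Hölder's inequality and the absolute continuity of the integral of $f^p$ give

$$\varepsilon(h)=o(h^{1/2-1/p})\ \text{ if }f\in L_p,\ 2\le p<\infty;\qquad\varepsilon(h)=O(h^{1/2})\ \text{ if }f\in L_\infty. \tag{2.5}$$

For $p=2$ this provides no rate, and we use summability over scales instead. For $j\ge0$, let

$$p_{j,l}=\Pr\{l\le2^jX<l+1\},\qquad\kappa_j=2^{3j/2}\sum_lp_{j,l}^3 .$$

Put $\kappa(h)=\kappa_j$ for $2^{-j-1}<h\le2^{-j}$, and $u_h(x)=\mathrm E|g((x-X)/h)|$.

**Lemma 2.3.** *We have $\sum_j\kappa_j\le C\|f\|_2^3$ and, for $h\le1$,*

$$\varepsilon(h)^3\le C\kappa(h),\qquad\mathrm Eu_h^2(X)\le Ch^{3/2}\kappa(h). \tag{2.6}$$

**Proof.** Let $f_j$ be obtained by averaging $f$ over the dyadic intervals of length $2^{-j}$, and let $F=\sup_jf_j$. Then $\kappa_j=2^{-j/2}\int f_j^3$ and $f_j\le2^{j/2}\|f\|_2$. Summing two geometric series gives

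$$\sum_j2^{-j/2}\min\big(F,2^{j/2}\|f\|_2\big)^3\le C\|f\|_2F^2 .$$

Since $\|F\|_2\le2\|f\|_2$ by Doob's inequality, the first assertion follows.

Let $2^{-j-1}<h\le2^{-j}$ and write $p_l=p_{j,l}$. The first bound in (2.6) follows from $q(h)\le2\max_lp_l$. On the $l$th dyadic interval, $u_h\le(b*p)_l$, where

$$b_l=\sup\{|g(u/h)|:|2^ju-l|\le1\},\qquad\sum_lb_l\le C\|g\|_W .$$

The inequalities of Hölder and Young give $\mathrm Eu_h^2(X)\le\sum_lp_l(b*p)_l^2\le C\sum_lp_l^3$. □

## 3. Reductions: the diagonal, maximal moments and independent blocks

Expanding the square in $J_n$ gives, with $H=H_{h_n}$,

$$n^2h_nJ_n=U_n(h_n)+\sum_{i=1}^n\big(H(X_i,X_i)-\mathrm EH(X,X)\big).$$

The function $H(x,x)$ is a constant minus $2\bar g_{h_n}(x)$. The last sum is therefore bounded deterministically by $Cnq(h_n)$, which is $o(a_n)$ by (2.5). Thus

$$\Lambda_\pm=\limsup_n\ \pm\frac{U_n(h_n)}{\sigma a_n}. \tag{3.1}$$

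Write $\|Y\|_{(r)}=(\mathrm E|Y|^r)^{1/r}$. We use the inequality of Giné *et al.* (2000), which is Theorem 3.1 of Giné and Mason (2004), in its integrated form. Let $H$ be bounded, symmetric and canonical, that is, $\mathrm EH(x,X)=0$. Then, for $r\ge2$ and a universal $C$,

$$\Big\|\sum_{i\ne j\le n}H(X_i,X_j)\Big\|_{(r)}\le C\Big\{n(r\,\mathrm EH^2)^{1/2}+rn\|H\|_{\mathrm{op}}+r^{3/2}\big(n\sup_x\mathrm EH^2(x,X)\big)^{1/2}+r^2\|H\|_\infty\Big\}.$$

**Lemma 3.1.** *If $H$ is symmetric and canonical and satisfies (2.3), then, for $r\ge2$ and with $C$ independent of $r$,*

$$\Big\|\max_{m\le n}\Big|\sum_{i\ne j\le m}H(X_i,X_j)\Big|\,\Big\|_{(r)}\le C\big(\sqrt{r\mu}+r\varepsilon\sqrt\mu+r^2\big). \tag{3.2}$$

**Proof.** The sums form a martingale, so Doob's inequality removes the maximum. Now use (2.3) and (2.4). The term $r^{3/2}(\varepsilon\sqrt\mu)^{1/2}$ is the geometric mean of the last two terms in (3.2). □

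All lower bounds for $\Lambda_\pm$ will come from the probabilities

$$P_k^\pm(x)=\Pr\{\pm U_n(h_n)>x\sigma a_n\},\qquad n=2^k.$$

**Lemma 3.2.** *If $\sum_{k\ge2}P_k^\pm(x)/\log k=\infty$, then $\Lambda_\pm\ge x$ almost surely.*

**Proof.** Cut $\{2,3,\dots\}$ into consecutive intervals, where an interval that starts at $k$ has length $\lceil4\log k\rceil$. In each interval select an index maximizing $P_k^\pm(x)$. Keeping either the even-numbered or the odd-numbered intervals, we obtain a set $\mathcal K$ with $\sum_{\mathcal K}P_k^\pm(x)=\infty$. Its consecutive elements $k'<k$ eventually satisfy $k-k'\ge3\log k$.

For $k\in\mathcal K$ and $n=2^k$, let $\widetilde U_k$ be the part of $U_n(h_n)$ in which both indices exceed $2^{k'}$. These variables are independent. By orthogonality,

$$\mathrm E(U_n(h_n)-\widetilde U_k)^2\le Cn2^{k'}h_n\le Ck^{-2}n^2h_n .$$

So the probabilities that the difference exceeds $n\sqrt{h_n}=o(a_n)$ in modulus are summable. The two Borel–Cantelli lemmas and (3.1) finish the proof. □

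## 4. Deviation probabilities

### 4.1. Using the martingale structure

The next proposition gives Gaussian moderate deviations up to an additive error. The form of this error is the source of (1.7). Define

$$\rho=\rho(n,h)=\min\big(\varepsilon(h),\mathrm e^{-\sqrt\ell}\big).$$

**Proposition 4.1.** *Let $\varphi$ be admissible, and let $(n,h)$ run through a sequence along which $h\to0$ and $\mu/\ell\to\infty$. For all $x,\eta,M>0$ we have, eventually,*

$$\Pr\Big\{\max_{m\le n}|U_m^\varphi(h)|>x\sigma_\varphi a(n,h)\Big\}\le\mathrm e^{-(x^2-\eta)\ell}+\rho^M, \tag{4.1}$$

$$\Pr\big\{\pm U_n^\varphi(h)>x\sigma_\varphi a(n,h)\big\}\ge\mathrm e^{-(x^2+\eta)\ell}-\rho^M. \tag{4.2}$$

*If also $\varepsilon\sqrt\ell\to0$ and $\mu\ge\ell^4$, the terms $\rho^M$ may be omitted.*

**Proof.** We may assume $M>x^2+\eta$ and split the sequence into subsequences. Suppose first that $\varepsilon>\mathrm e^{-\sqrt\ell}$. Then the right side of (4.2) is eventually negative. With $r=\sqrt\ell$, the bound in (3.2) is

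$$C\sqrt{\mu\ell}\,\big(\ell^{-1/4}+\varepsilon+\sqrt{\ell/\mu}\big)=o(\sqrt{\mu\ell}).$$

By Markov's inequality, the probability in (4.1) is eventually at most $\mathrm e^{-M\sqrt\ell}=\rho^M$.

Two cases remain:

(A) $\varepsilon\le\mathrm e^{-\sqrt\ell}$;

(B) $\varepsilon\sqrt\ell\to0$ and $\mu\ge\ell^4$.

In both cases,

$$\varepsilon\sqrt\ell\to0\qquad\text{and}\qquad\varepsilon\ell^2/\sqrt\mu\to0. \tag{4.3}$$

Let $H=H_h^\varphi$ and $d_i=2\sum_{j<i}H(X_i,X_j)$, so that $U_m^\varphi(h)=\sum_{i\le m}d_i$. Let $\mathrm E_{i-1}$ denote expectation given $X_1,\dots,X_{i-1}$. Fix $0<\tau<1/4$ and put

$$v=\sigma_\varphi^2\mu,\qquad b=\tau\sqrt{v/\ell},\qquad V=\sum_{i\le n}\mathrm E_{i-1}d_i^2,\qquad R=\sum_{i\le n}\mathrm E_{i-1}d_i^2\mathbf 1\{|d_i|>b\}.$$

Note that $b\to\infty$. We claim that the event

$$\Omega_0=\{|V-v|\le\tau v,\ \ R\le\tau^2v,\ \ \max_i|d_i|\le b\}$$

eventually satisfies

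$$\Pr(\Omega_0^c)\le\mathrm e^{-M\ell}+\varepsilon^M\ \text{ in case (A)},\qquad\Pr(\Omega_0^c)\le2\mathrm e^{-M\ell}\ \text{ in case (B)}. \tag{4.4}$$

*The conditional variance.* With $G(x,y)=\mathrm EH(x,X)H(X,y)$,

$$V=4\sum_{m<n}\ \sum_{i\ne j\le m}G(X_i,X_j)+4\sum_{j<n}(n-j)G(X_j,X_j),$$

and $\mathrm EV=2n(n-1)s^2\sim v$. Write $q=q(h)$. By (2.3) and (2.4),

$$\|G\|_\infty\le Cq,\qquad\sup_x\mathrm E|G(x,X)|\le Cq^2,\qquad\mathrm EG^2(X_1,X_2)\le\|H\|_{\mathrm{op}}^2s^2\le Cq^2h.$$

Thus Lemma 3.1 applies to $G/q$. The second sum in $V$ has independent terms bounded by $Cnq$, with total variance at most $C\mu nq$, so Bernstein's inequality applies to it. Together these give

$$\|V-\mathrm EV\|_{(\ell)}\le C\mu\Big\{\varepsilon\sqrt\ell+\varepsilon^2\ell+\frac{\varepsilon\ell^2}{\sqrt\mu}+\Big(\frac{\varepsilon\ell}{\sqrt\mu}\Big)^{1/2}\Big\}.$$

This is $o(\mu)$ by (4.3). Hence $\Pr\{|V-v|>\tau v\}\le\mathrm e^{-M\ell}$ eventually.

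*The large increments.* Given $X_i$, the variable $d_i$ is a sum of independent centred terms bounded by a constant $c_0$. Its conditional variance is at most $w=4nG(X_i,X_i)$, where $w\le C\varepsilon\sqrt\mu$ and $\mathrm Ew\le Cnh$. For $y\ge b\ge c_0$, Bennett's inequality gives

$$\Pr\{|d_i|>y\}\le2\,\mathrm E\Big(\frac{\mathrm ew}{c_0y}\Big)^{y/c_0}\le\frac{Cnh}y\,\omega^{y/c_0-1},\qquad\omega=\frac{C\varepsilon\sqrt\ell}\tau\to0.$$

Integration yields $\mathrm ER\le C\mu b\,\omega^{b/c_0-1}\le\mu\,\omega^{b/(2c_0)}$ eventually. Therefore

$$\Pr\{R>\tau^2v\}+\Pr\{\max_i|d_i|>b\}\le\frac{\mathrm ER}{\tau^2v}+\frac{\mathrm ER}{b^2}\le\frac{C\ell}{\tau^2}\,\omega^{b/(2c_0)}.$$

In case (A) we eventually have $\omega\le\sqrt\varepsilon$ and $\ell\le1/\varepsilon$, so this bound is eventually at most $\varepsilon^M$. In case (B) we have $b\ge c\tau\ell^{3/2}$, so it is eventually at most $\mathrm e^{-M\ell}$. This proves (4.4). Since $\tau$ was arbitrary, (4.4) remains true if $\tau\to0$ slowly enough, which we now assume.

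*The Gaussian estimate.* The rest is the usual argument for martingales with small jumps (compare Dembo 1996), with the variance completed in the manner of Bolthausen (1982). Let

$$d_i'=d_i\mathbf 1\{|d_i|\le b\}-\mathrm E_{i-1}d_i\mathbf 1\{|d_i|\le b\}.$$

On $\Omega_0$, the partial sums of the $d_i'$ and of the $d_i$ differ by at most $R/b\le\tau\sqrt{v\ell}$. The sum of the conditional variances of the $d_i'$ lies in $[V-2R,V]$. On $\Omega_0$ it therefore lies in $I=[(1-3\tau)v,(1+\tau)v]$.

Stop $\sum d_i'$ just before its accumulated conditional variance would exceed $(1+\tau)v$. Then append independent symmetric steps $\pm b$ for as long as that variance is below $(1-3\tau)v$. Nothing is changed on $\Omega_0$. The new martingale has jumps at most $2b$, and its total conditional variance always lies in $I$. Let $Y$ be its final value.

Fix $u\in\mathbb R$ and put $t=u\sqrt{\ell/v}$. Since $tb\to0$, the conditional log-moment generating functions of the jumps at $t$ add up to $(1+o(1))u^2\ell/2$, uniformly on the sample space. The associated exponential martingale has mean one, so

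$$\ell^{-1}\log\mathrm E\exp\big(uY\sqrt{\ell/v}\big)\to u^2/2 .$$

The Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6) gives $\Pr\{\pm Y>z\sqrt{2v\ell}\}=\mathrm e^{-(z^2+o(1))\ell}$ for each $z>0$. Doob's inequality gives the same upper bound for the maximum modulus of the martingale. Taking $z$ close to $x$ and using (4.4) completes the proof. □

### 4.2. Comparison with a Gaussian chaos

Let $\varphi$ be admissible, continuous and positive definite. It is the autocorrelation of a real function $K_\varphi\in L_2$, and we take $K_g=K$. Then $H_h^\varphi(X_i,X_j)=\langle\xi_i,\xi_j\rangle$, where

$$\xi_i=h^{-1/2}\big[K_\varphi((\cdot-X_i)/h)-\mathrm EK_\varphi((\cdot-X)/h)\big]\in L_2(\mathbb R),\qquad\|\xi_i\|_2\le C.$$

Write the eigenvalues of the covariance operator $\mathcal R$ of $\xi_1$ as $s\theta_1\ge s\theta_2\ge\dots\ge0$. For small $h$, Lemma 2.2 and (2.4) give

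$$\sum_l\theta_l^2=1,\qquad\sum_l\theta_l\le Ch^{-1/2},\qquad\theta_1\le C\varepsilon(h). \tag{4.5}$$

Let $Q_h=2^{-1/2}\sum_l\theta_l(Z_l^2-1)$, with $Z_l$ independent and standard normal. The next lemma is an instance of Lindeberg's method for quadratic forms; see Rotar' (1979) and Huang *et al.* (2023).

**Lemma 4.2.** *If $\psi$ has bounded derivatives of orders one to three, then, for small $h$ and all $n$,*

$$\sup_y\Big|\mathrm E\psi\Big(\frac{U_n^\varphi(h)}{\sqrt2ns}-y\Big)-\mathrm E\psi(Q_h-y)\Big|\le C\mu^{-1/4}.$$

*In particular, for all $y$,*

$$\Pr\{U_n^\varphi(h)>\sqrt2nsy\}\ge\Pr\{Q_h>y+1\}-C\mu^{-1/4}. \tag{4.6}$$

**Proof.** Since $ns\asymp\sqrt\mu$ and $\psi$ is Lipschitz, we may assume $ns\ge1$. Replace the $\xi_i$ one at a time by independent centred Gaussian vectors $\chi_i$ with covariance $\mathcal R$. At step $i$ the statistic has the form $A+2\langle\zeta,T\rangle$. Here $\zeta$ is $\xi_i$ or $\chi_i$, $T$ is the sum of the other vectors, and $(A,T)$ is independent of $\zeta$. The first two conditional moments agree for the two choices of $\zeta$.

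For independent $\zeta,\zeta'$ of either kind, $\mathrm E\langle\mathcal R\zeta,\zeta\rangle^2\le Cs^3$ and $\mathrm E\langle\zeta,\zeta'\rangle^4\le Cs^2$. These bounds follow from $\|\mathcal R\|\le s\le C$, the identity $\mathrm E\langle\mathcal R\zeta,\zeta\rangle=s^2$, the boundedness of $\xi_i$ and the Gaussian fourth moment formula. Hence

$$\mathrm E\langle\zeta,T\rangle^2\le ns^2,\qquad\mathrm E\langle\zeta,T\rangle^4\le C(n^2s^3+ns^2)\le Cn^2s^3.$$

By Cauchy–Schwarz, the third-order Taylor remainders add up to at most $Cn(n^3s^5)^{1/2}(ns)^{-3}=C(ns)^{-1/2}$. Finally,

$$\sum_{i\ne j}\langle\chi_i,\chi_j\rangle=\Big(\Big\|\sum_i\chi_i\Big\|_2^2-n\operatorname{tr}\mathcal R\Big)-\sum_i\big(\|\chi_i\|_2^2-\operatorname{tr}\mathcal R\big).$$

The first term has the law of $\sqrt2nsQ_h$. The second has variance $2ns^2$, so removing it costs $O(n^{-1/2})$. For (4.6), let $\psi$ increase from $0$ to $1$ on $[0,1]$. □

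### 4.3. Comparison with independent pairs

Let $S$ be the centred sum of $\binom n2$ independent copies of $2g((X_1-X_2)/h)$. The error terms in the next proof are those familiar from the Chen–Stein method (Arratia *et al.* 1989).

**Lemma 4.3.** *For $h\le1$ and all $y$,*

$$\Pr\{U_n(h)>y\}\ge\Pr\{S>y+2\sqrt\mu\}-C\sqrt\mu\,\kappa(h).$$

**Proof.** For a pair $e=\{i,j\}$, put $Y_e=2g((X_i-X_j)/h)$. Then

$$U_n(h)=\sum_e(Y_e-\mathrm EY_e)-2(n-1)\sum_i\big(\bar g_h(X_i)-\mathrm E\bar g_h(X)\big).$$

By (2.6), the last term has variance at most $C\mu^{3/2}\kappa(h)$. It therefore exceeds $\sqrt\mu$ in modulus with probability at most $C\sqrt\mu\,\kappa(h)$.

Replace the $Y_e$ one at a time by independent copies $Y_e'$. At step $e$, write the sum of the other terms as $A_0+A_1$, where $A_1$ collects the unreplaced terms whose pairs meet $e$. Then $A_0+Y_e$ and $A_0+Y_e'$ have the same law. For smooth $\psi$,

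$$|\psi(A_0+A_1+z)-\psi(A_0+A_1)-\psi(A_0+z)+\psi(A_0)|\le\|\psi''\|_\infty|A_1||z|.$$

So this step changes the expectation of $\psi$ by at most

$$\|\psi''\|_\infty\mathrm E|A_1|(|Y_e|+|Y_e'|)\le Cn\|\psi''\|_\infty\mathrm Eu_h^2(X).$$

By (2.6), the total change is at most $C\|\psi''\|_\infty\mu^{3/2}\kappa(h)$. Take $\psi$ to increase from $0$ to $1$ over the appropriate interval of length $\sqrt\mu$, with $\|\psi''\|_\infty\le C/\mu$. □

## 5. The window sizes for which the LIL holds

Let $(\mathrm C_p)$ denote condition (1.6) if $2<p<\infty$, and condition (1.7) if $p=2$.

**Theorem 5.1.** *Assume (1.2)–(1.4), and let $2\le p<\infty$.*

(a) *If (1.5) holds, the LIL holds for every bounded density. If $(\mathrm C_p)$ also holds, the LIL holds for every density in $L_p$.*

(b) *If (1.5) fails, then $\Lambda_+>1$ almost surely for every density in $L_2$.*

(c) *If $(\mathrm C_p)$ fails, there is a density in $L_p$ for which $\Lambda_+=\infty$ almost surely. It is non-increasing on $(0,1]$, vanishes elsewhere, and does not depend on $K$.*

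*Parts (b) and (c) do not require (1.3).*

**Proof.** Steps (i) and (ii) prove (a), steps (iii) and (iv) prove (b), and step (v) proves (c). Throughout, $\mathcal I_j$ is the interval of integers $k$ such that $2^{-j-1}<h_{2^k}\le2^{-j}$.

(i) *Summability of the errors, and the lower bound.* Say that $(n,h)$ has rank $k$ if

$$2^k\le n\le2^{k+1}\qquad\text{and}\qquad h_{2^k}/(4B)\le h\le2h_{2^k}.$$

By (1.5), Proposition 4.1 applies to every sequence of pairs whose ranks tend to infinity. It therefore holds uniformly over the pairs of rank $k$. We claim that, for these pairs, $\rho^M$ can be replaced by numbers $r_k$ with

$$\sum_kr_k^{1/2}<\infty. \tag{5.1}$$

If $f$ is bounded, or if $f\in L_p$ with $p>2$, then (2.5) and the hypotheses give $\varepsilon\sqrt\ell\to0$. There is then no error term when $\mu\ge\ell^4$. When $\mu<\ell^4$, we eventually have $h\le1/n$, so $\varepsilon\le n^{-c}$. Taking $M$ large, we can use $r_k=2^{-k}$.

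Now let $p=2$. Since $q$ is monotone and subadditive, (2.6) shows that pairs of rank $k$ satisfy $\rho\le C\rho_k$, where

$$\rho_k=\min\big(\kappa(h_{2^k})^{1/3},\ \exp(-\sqrt{\ell_{2^k}})\big).$$

If $k$ is the $l$th element of $\mathcal I_j$ and $n=2^k$, then $n/n^*\ge2^{l-1}$. By (1.7), $\log l\le C_1\sqrt{\ell_n}$ for a fixed $C_1$. With $M_0=3+2C_1$, this gives

$$\rho_k^{M_0}\le\kappa_j\,l^{-2}.$$

By Lemma 2.3, $\sum_k\rho_k^{M_0}<\infty$. So $r_k=(C\rho_k)^{2M_0}$ satisfies (5.1).

For $0<x<1$, (4.2) now gives $P_k^\pm(x)\ge k^{-\gamma}-r_k$ eventually, for some $\gamma<1$. Lemma 3.2 yields $\Lambda_\pm\ge1$.

(ii) *Blocking and the upper bound.* Fix $1<\beta<2$. By (1.4), $h_{2^k}/(4B)\le h_n\le h_{2^k}$ for $2^k\le n\le2^{k+1}$. We can therefore choose a set of pairs $(N,h)$ of rank $k$, with $h\le h_{2^k}$ and with cardinality bounded in $k$, such that each of these $n$ satisfies

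$$n\le N\le\beta n,\qquad h\le h_n\le\beta h$$

for one of the pairs. The $X_i$ are almost surely distinct, so (2.1) gives

$$|U_n(h_n)|\le\max_{m\le N}|U_m(h)|+\int_h^{\beta h}a(N,t)Y_t\,\frac{\mathrm dt}t,\qquad Y_t=\frac{\max_{m\le N}|U_m^{\dot g}(t)|}{a(N,t)}.$$

By (4.1), (5.1) and Borel–Cantelli, the first term is eventually at most $\beta\sigma a(N,h)$.

Doob's inequality gives $\mathrm EY_t^2\le C$. By Cauchy–Schwarz and (4.1) with $x=2$,

$$\mathrm E\int_h^{\beta h}Y_t\mathbf 1\{Y_t>2\sigma_{\dot g}\}\,\frac{\mathrm dt}t\le C(k^{-3}+r_k)^{1/2}.$$

This is summable, so these integrals tend to zero almost surely. Since $a(N,t)\le(\beta^{3/2}+o(1))a_n$ for $t\le\beta h$, we obtain

$$\limsup_n\frac{|U_n(h_n)|}{a_n}\le\beta^{3/2}(\beta\sigma+2\sigma_{\dot g}\log\beta)\qquad\text{a.s.}$$

Letting $\beta\searrow1$ proves (a).

In the remaining steps, $n=2^k$ and $h=h_n$. Recall that $\sqrt2ns\sim\sigma\sqrt\mu$, and note that $\mu\ge h_1/B$ by (1.4).

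(iii) *Windows that are too wide.* Suppose that $\limsup_m h_m\ell_m>0$. By monotonicity, there are arbitrarily large $N$ such that $h\ge c/\ell$ for all $k\in[N/2,N]$. For these $k$, (4.5) gives $\sum_l\theta_l\le A\sqrt\ell$ for a constant $A$. Hence the indices with $\theta_l\ge1/(2A\sqrt\ell)$ carry at least half of $\sum_l\theta_l^2=1$.

For $x'>1$, put $v_l=2x'\sqrt\ell\,\theta_l$. Let $\widetilde{\Pr}$ be the law under which the $Z_l$ are independent $N(0,1+v_l)$. We have $v-\log(1+v)\le v^2/2$ for $v\ge0$. For $v\ge1/A$, this improves by a factor $1-2c_1$, where $c_1>0$ depends only on $A$. The relative entropy of $\widetilde{\Pr}$ with respect to $\Pr$ is therefore

$$D=\frac12\sum_l\big(v_l-\log(1+v_l)\big)\le(1-c_1)x'^2\ell.$$

Under $\widetilde{\Pr}$, the variable $Q_h$ has mean $x'\sqrt{2\ell}$ and variance at most $(1+v_1)^2$. This variance is $o(\ell)$, since $\theta_1\to0$.

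Choose $1<x<x''<x'$ with $(1-c_1)x'^2<1$. The event $E=\{Q_h>x''\sqrt{2\ell}\}$ satisfies $\widetilde{\Pr}(E)\to1$. The entropy inequality

$$\log\Pr(E)\ge-\frac{D+\log2}{\widetilde{\Pr}(E)}$$

and (4.6), whose error is here exponentially small in $k$, give $P_k^+(x)\ge k^{-\gamma}$ for some $\gamma<1$. This holds throughout $[N/2,N]$ for arbitrarily large $N$. By Lemma 3.2, $\Lambda_+\ge x>1$.

(iv) *Windows that are too narrow.* Suppose that $\liminf_m m^2h_m/\ell_m<\infty$. By (1.4), there are a constant $A$ and arbitrarily large $N$ such that $\mu\le A\ell$ for all $k\in[N/2,N]$. We claim that, for some $x'>1$ and $\gamma<1$, all large $k$ in these intervals satisfy

$$\Pr\{S>x'\sigma\sqrt{2\mu\ell}\}\ge\mathrm e^{-\gamma\ell}. \tag{5.2}$$

By (2.2), for every real $t$,

$$\mu^{-1}\log\mathrm E\,\mathrm e^{tS}\to\Gamma(t):=\frac{\|f\|_2^2}2\int\big(\mathrm e^{2tg}-1-2tg\big).$$

Every power $g^r$, $r\in\mathbb N$, is integrable and positive definite. Hence $\int g^r\ge0$, even if $g$ changes sign. It follows that

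$$\Gamma(t)\ge\sigma^2t^2/2+c_2t^4\qquad\text{for }t\ge0,$$

with $c_2>0$. Substituting $t=zu$ in the Legendre transform $\Gamma^*(z)=\sup_t(tz-\Gamma(t))$ shows that, for some $c_3>0$,

$$\Gamma^*(z)\le(1-c_3)\frac{z^2}{2\sigma^2}\qquad\text{for all }z\ge\sigma\sqrt{2/A}.$$

Choose $x'>1$ and $\gamma$ with $(1-c_3)x'^2<\gamma<1$. It suffices to check (5.2) along subsequences on which $\mu/\ell\to\alpha\in[0,A]$. If $\alpha>0$, it follows from the Gärtner–Ellis theorem with speed $\mu$.

If $\alpha=0$, split the uncentred summands of $S$ into $T=\lceil C_2\sqrt{\mu\ell}\,\rceil$ groups of nearly equal size. By (2.2), each summand exceeds $g(0)$ with probability at least $ch$, and has absolute mean at most $Ch$. So every group contains a summand exceeding $g(0)$ with probability at least

$$(c\mu/T)^T=\mathrm e^{-o(\ell)}.$$

The negative parts of the summands add up to at most $C\mu$ with probability at least $1/2$. Both events are increasing in the summands, so they are positively correlated by Harris's inequality. On their intersection, $S\ge Tg(0)-C\mu$. For large $C_2$ this gives (5.2).

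We now apply Lemma 4.3. Along each $\mathcal I_j$, the numbers $\sqrt\mu$ grow geometrically. Hence, by Lemma 2.3,

$$\sum_{N/2\le k\le N}\sqrt\mu\,\kappa(h)\le C\sqrt{\log N}\sum_j\kappa_j\le C\sqrt{\log N}.$$

For $1<x<x'$, we conclude that

$$\sum_{N/2\le k\le N}P_k^+(x)\ge cN^{1-\gamma}-C\sqrt{\log N}.$$

Lemma 3.2 gives $\Lambda_+\ge x>1$. This completes the proof of (b).

(v) *The counterexample.* Suppose that $(\mathrm C_p)$ fails. We first find numbers $w_i\in(0,1]$ with $w_i\to0$, integers $N_i\to\infty$, and intervals $\mathcal K_i\subset[2,N_i]$ of $\nu_i$ integers, such that

$$w_i\le h_{2^k}\le2w_i\ \text{ for }k\in\mathcal K_i,\qquad w_i^{1/2-1/p}\log\nu_i\ge4^i\sqrt{\log N_i}. \tag{5.3}$$

If $p=2$, take a large $m$ for which $\log\log(m/m^*)/\sqrt{\ell_m}$ is sufficiently large. Then put $w_i=h_m$, $N_i=\lfloor\log_2m\rfloor$ and $\mathcal K_i=\{k:m^*\le2^k\le m\}$.

If $p>2$, take a large $m$ for which $h_m^{1-2/p}\ell_m$ is sufficiently large, and put $N_i=\lfloor\log_2m\rfloor$. For $k\in[N_i/2,N_i]$, the windows $h_{2^k}$ lie in $[h_m,1]$, and $h_m\ge\ell_m^{-p/(p-2)}$. This range is covered by $O(\log\log N_i)$ intervals $[w,2w]$ with $w\ge h_m$. One of them, which we call $[w_i,2w_i]$, contains at least $cN_i/\log\log N_i$ of these windows. Then $\log\nu_i\sim\log N_i$, and (5.3) follows.

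Define

$$f=c_4\mathbf 1_{(0,1]}+\sum_{i\ge1}2^{-i}w_i^{-1/p}\mathbf 1_{(0,w_i]},\qquad c_4=1-\sum_{i\ge1}2^{-i}w_i^{1-1/p}\ge0. \tag{5.4}$$

This is a density, it is non-increasing on $(0,1]$, and $\|f\|_p\le2$.

By monotonicity, $\Pr\{X\le uh\}\ge uq(h)$ for $0\le u\le1$. Since $g\ge g(0)/2$ near zero, $\mathrm Eg^2(X/h)\ge cq(h)$. On the other hand, $|\mathrm Eg(X/h)|\le Cq(h)$. Testing $\mathcal R$ on the unit vector $(hg(0))^{-1/2}K(\cdot/h)$ therefore gives, for small $h$,

$$s\theta_1\ge\operatorname{var}\big(g(X/h)\big)/g(0)\ge cq(h).$$

For $k\in\mathcal K_i$, it follows from (5.3) and (5.4) that

$$\theta_1\ge c\,2^{-i}w_i^{1/2-1/p}\ge c\,2^i\,\frac{\sqrt{\log N_i}}{\log\nu_i}. \tag{5.5}$$

By Chebyshev's inequality, the terms of $Q_h$ other than the first add up to at least $-2$ with probability at least $3/4$. So, for $y\ge1$,

$$\Pr\{Q_h>y\}\ge\tfrac34\Pr\{\theta_1(Z_1^2-1)>\sqrt2(y+2)\}\ge\mathrm e^{-Cy/\theta_1}.$$

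Fix $x\ge1$ and take $y=2x\sqrt{\log N_i}$. By (4.6) and (5.5), for large $i$ and all $k\in\mathcal K_i$,

$$P_k^+(x)\ge\nu_i^{-Cx2^{-i}}-C\mu^{-1/4}\ge\nu_i^{-1/2}-C\mu^{-1/4}.$$

Along $\mathcal K_i$, the numbers $\mu$ are bounded below and grow geometrically. Thus

$$\sum_{k\in\mathcal K_i}\frac{P_k^+(x)}{\log k}\ge\frac{\nu_i^{1/2}-C}{\log N_i}\to\infty,$$

because $\log\nu_i\ge\sqrt{\log N_i}$. By Lemma 3.2, $\Lambda_+\ge x$ almost surely. Since $x$ is arbitrary, (c) follows. □

## 6. Remarks on particular windows and on more general kernels

Under (1.2) and (1.3), Theorem 5.1 gives the following, where each formula specifies $h_n$ for large $n$.

| Window | Densities for which the LIL holds |
|---|---|
| $n^{-2}\ell_n^{\,b}$, $b\ge0$ | all of $L_2$ if $b>1$; none if $b\le1$ |
| $n^{-\delta}$, $0<\delta<2$ | all of $L_2$ |
| $\exp(-\mathrm e^{-\ell_n^{\,b}}\log n)$, $0<b<1$ | all of $L_2$ if and only if $b\le1/2$ |
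| $\exp(-(\log n)^b)$, $0<b<1$ | all of $L_p$ for each $p>2$, but not all of $L_2$ |
| $\ell_n^{-b}$, $b>0$ | all of $L_p$, $2<p<\infty$, if and only if $b\ge p/(p-2)$; none if $b\le1$ |

For the third and fourth rows, $\log(n/n^*)$ has order $\exp(\ell_n^{\,b})$ and $(\log n)^{1-b}$ respectively.

In place of (1.3), Giné and Mason assume that

$$h_n\text{ is constant on each }[\lambda_k,\lambda_{k+1}),\quad\text{where }\lambda_k\nearrow\infty,\quad\frac{\lambda_{k+1}}{\lambda_k}\to1,\quad\frac{\log\log\lambda_k}{\log k}\to1. \tag{6.1}$$

Condition (1.7) can fail for windows that satisfy (6.1) and are very close to a power. Let $0<\delta<2$ and $E=\bigcup_{i\ge1}[4^i,4^i+2^i]$. With $|\cdot|$ denoting Lebesgue measure, put

$$h_n=\exp\big(-\delta\,|[0,\log n]\setminus E|\big).$$

Then $h_n=n^{-\delta+o(1)}$, and (1.4)–(1.6) hold for every $p>2$. However, $\log(n/n^*)\ge c\sqrt{\log n}$ infinitely often, so (1.7) fails. Freezing $h_n$ on the blocks in (6.1) changes it by a factor $1+o(1)$ and preserves all these properties. For these windows the LIL holds whenever $f\in L_p$ for some $p>2$, while $\Lambda_+=\infty$ for some $f\in L_2$.

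Finally, we remove (1.3) when (6.1) holds and the windows are not too close to $n^{-2}$.

**Proposition 6.1.** *Part (a) of Theorem 5.1 remains true without (1.3) if (6.1) holds and $n^2h_n\ge(\log n)^5$ for large $n$. In particular, Theorem 5.1 of Giné and Mason (2004) holds for every $f\in L_2$ and every $\delta\in(0,2)$.*

**Proof.** First let $\varphi$ be admissible, continuous and positive definite. Since the $\theta_l$ are non-negative, $\mathrm E\,\mathrm e^{-tQ_h}\le\mathrm e^{t^2/2}$ for $t\ge0$. Take a non-decreasing convex $\psi$, with bounded derivatives of orders one to three, such that $0\le\psi(u)\le\max(u,0)$ and $\psi(2)=1$. Doob's inequality and Lemma 4.2 give, for $y\ge1$,

$$\Pr\Big\{\max_{m\le n}\big(-U_m^\varphi(h)\big)\ge\sqrt2ns(y+2)\Big\}\le\mathrm E\psi(-Q_h-y)+C\mu^{-1/4}\le\mathrm e^{-y^2/2}+C\mu^{-1/4}.$$

Let $n$ be the last integer in the $k$th block of (6.1), and take $h=h_n$ and $y=2\sqrt{\ell_n}$. The bound is at most $k^{-5/4+o(1)}$, which is summable. Hence

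$$\limsup_n\ -U_n^\varphi(h_n)/a_n\le\sqrt2\,\sigma_\varphi\qquad\text{a.s.} \tag{6.2}$$

Now fix $\eta>0$. Truncating and renormalizing $K$, we can approximate it in the norm $\|\cdot\|_1+\|\cdot\|_{\mathrm v}$ by a compactly supported kernel $K_0$. The Fourier transform of any function is bounded by this norm times $(1+t^2)^{-1/2}$. We can therefore arrange that

$$\big|\,|\widehat K(t)|^2-|\widehat K_0(t)|^2\big|\le\frac\eta{1+t^2}=\eta\,|\widehat K_1(t)|^2,\qquad K_1(x)=\mathrm e^{-x}\mathbf 1\{x>0\}.$$

Let $g_0$ and $g_1$ be the autocorrelations of $K_0$ and $K_1$. The functions $\varphi_\pm=\eta g_1\pm(g-g_0)$ are admissible, continuous and positive definite. By Plancherel's theorem, $\sigma_{\varphi_\pm}\le2\eta\sigma_{g_1}$ and $|\sigma-\sigma_{g_0}|\le\eta\sigma_{g_1}$. Moreover,

$$\mp\big(U_n^g-U_n^{g_0}\big)=\eta\,U_n^{g_1}-U_n^{\varphi_\pm}.$$

Both $K_0$ and $K_1$ satisfy (1.2) and (1.3). The LIL for $K_1$, together with (6.2), gives

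$$\limsup_n|U_n^g(h_n)-U_n^{g_0}(h_n)|/a_n\le4\eta\sigma_{g_1}\qquad\text{a.s.}$$

Apply the LIL for $K_0$ and let $\eta\to0$.

For the last assertion, non-increasing windows $h_n\asymp n^{-\delta}$ with $0<\delta<2$ satisfy (1.4), (1.5) and the lower bound on $n^2h_n$. They also satisfy (1.7), since $n/n^*$ is bounded. □
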